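# Absolute Momentum: Sharp Worst-Case Rates on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dividing the momentum by the square root of its own absolute value, as proposed for AMAdam, gives a coordinatewise adaptive optimizer with a single state vector. We determine how fast this rule converges with exact gradients and a fixed momentum parameter, without AMAdam's running maximum or stabilizing constant. We measure the last-iterate error in the worst case over all dimensions and all convex problems whose smoothness and initial distance are bounded in $\ell_3$, the natural norm of the rule. With learning rate $\alpha/\sqrt t$, this error is $\Theta(T^{-\sqrt3/2})$. For every bounded nonincreasing schedule, we give a formula for the error that is exact up to a factor $O(\log^3T)$. The best such schedule has exponent $3\sqrt3/(4+\sqrt3)\approx0.907$, so none attains the $1/T$ rate of gradient descent. We prove the corresponding results for every signed power $\nu\in(0,1)$ of the momentum, in the $\ell_{1+1/\nu}$ norm, and for the matrix versions of these methods.

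**Keywords:** Adaptive Momentum, Learning Rate, Steepest Descent, Convex Optimization, Lower Bounds

## 1 Introduction

Adam [1] stores two vectors of the size of the model, and much work has gone into removing one of them. Kabiri, Ghanou, Khalifi and Casalino [2] proposed to use the absolute value of the first moment in place of the second moment. Without the stabilizing constant, their rule (Equation 7 and Table 2 of [2]) is

$$\theta_t=\theta_{t-1}-\alpha_t\,\frac{m_t}{\sqrt{|m_t|}}.\tag{1}$$

Their aim was to save memory and converge faster. Their theorem, however, concerns a variant that stores a running maximum of $|m_t|$, which is again a second vector. It also assumes that the iterates stay bounded. The speed of the one-vector rule (1) was left open.

Rule (1) is steepest descent in $\ell_3$, applied to the momentum. Outside Euclidean geometry, a descent method can lower the loss while moving away from the minimizer. The classical convex analysis avoids this difficulty by assuming a bounded sublevel set. We assume only that a minimizer is close to the starting point, and we compute the exact cost of the outward drift.

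The contributions are as follows. All concern exact gradients, fixed momentum and the dimension-free worst case on smooth convex functions.

- **Exact rate:** With $\alpha_t=\alpha/\sqrt t$, the schedule analyzed in [2], the last-iterate error of (1) is $\Theta(T^{-\sqrt3/2})$.

- **A formula for schedules:** For every power $\nu\in(0,1)$ and every bounded nonincreasing schedule, we determine the error up to a polylogarithmic factor.

- **The limit of tuning:** The best exponent among these schedules is $1/(1+2M^2)<1$, where $M$ is an explicit constant of the norm.

- **Small hard instances:** The $T^{-\sqrt3/2}$ lower bound already holds in dimension $O(\log^3T)$, on a function where gradient descent has error $O(\log T/T)$.

Section 2 reviews related methods. Section 3 states the main results, and Section 4 describes the hard instances. Section 5 discusses limitations, and Section 6 concludes. The proofs are in the appendices.

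## 2 Related work

**Notation:** Fix $\nu\in(0,1)$, and let $q=1+\nu$ and $p=1+1/\nu$. These are conjugate exponents with $p>2$. The maps

$$\phi(u)=\operatorname{sign}(u)|u|^\nu,\qquad \psi(u)=\operatorname{sign}(u)|u|^{p-1}$$

act coordinatewise and are mutually inverse. They satisfy $\langle m,\phi(m)\rangle=\|m\|_q^q=\|\phi(m)\|_p^p$. A function is *$L$-smooth* if $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$. For convex $f$, this is equivalent to the usual quadratic upper bound with constant $L$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\nu$, the momentum parameter $\beta$, and an upper bound $\bar\alpha$ on the learning rates. We write $\asymp$ for equality up to such constants.

### 2.1 Powerball and signed-power momentum

The Powerball method [3] moves along $-\phi(\nabla f)$. Its authors prove a dimension-dependent linear rate under strong convexity, and they ask for rates that depend explicitly on the power. PowerStep [4] uses $\ell_p$ steepest descent with momentum to save optimizer memory, and gives stochastic upper bounds.

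At $\nu=0$ one obtains sign descent, which can fail on nonsmooth convex functions both without momentum [5] and with it [6]. The oscillation in Section 4.2 is related to those counterexamples.

### 2.2 Steepest descent in a general norm

Steepest descent on an $L$-smooth convex function has error $O(LD^2/T)$, where $D$ is the radius of the initial sublevel set around the solution set [7, 8]. This radius can be arbitrarily larger than the initial distance. The usual Euclidean tools for replacing it are unavailable: contraction of gradient flows [9] and monotonicity of the distance to a minimizer [10] can both fail in other norms.

### 2.3 Greedy approximation

The closest precedent for our results is matching pursuit. DeVore and Temlyakov [11] bounded its error by coupling the decrease of the residual to the growth of the coefficients, and our upper bound follows that principle. Klusowski and Siegel [12] determined the sharp exponent. Those results concern a quadratic loss, $\ell_1$ geometry and no momentum. We are not aware of an earlier sharp initial-distance exponent for $2<p<\infty$.

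**Table 1** Settings of the closest guarantees.

| Work | Setting | Guarantee |
|---|---|---|
| AMAdam [2] | Running maximum, vanishing momentum, bounded iterates and gradients | Regret bound of order $\sqrt T$ |
| Powerball [3] | Strong convexity | Dimension-dependent linear rate |
| Steepest descent [7, 8] | Bounded sublevel radius | $O(1/T)$ |
| Matching pursuit [12] | Quadratic loss, $\ell_1$ geometry | Sharp exponent |
| This paper | Smooth convex loss, initial distance, $2<p<\infty$, fixed momentum | Bounds matching up to logarithms for all bounded nonincreasing schedules |

## 3 The rate of absolute momentum

We study Algorithm 1. Rule (1) is the case $\nu=1/2$, $p=3$.

> **Algorithm 1** Absolute momentum with power $\nu$
>
> **Require:** $\theta_0$, $\beta\in[0,1)$, and predetermined learning rates $\alpha_t>0$
>
> $m_0=0$
>
> **for** $t=1,\dots,T$ **do**
>
> $\qquad g_t=\nabla f(\theta_{t-1})$
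>
> $\qquad m_t=\beta m_{t-1}+(1-\beta)g_t$
>
> $\qquad \theta_t=\theta_{t-1}-\alpha_t\phi(m_t)$
>
> **return** $\theta_T$

Bias correction replaces $\alpha_t$ by $(1-\beta^t)^{-\nu}\alpha_t$. This keeps a schedule nonincreasing and changes it by a bounded factor, so the results cover it.

Let $W_T$ be the supremum of $f(\theta_T)-\min f$ over all dimensions $d$, all convex $1$-smooth $f$ on $\mathbb R^d$, and all $\theta_0$ within $\ell_p$ distance $1$ of a minimizer $\theta^*$.

This normalization loses nothing, because of the following *scaling rule*. If $x_t$ is a run on $F$ with learning rates $h_t$, then $rx_t$ is a run on $\varepsilon rF(\cdot/r)$ with learning rates $r\varepsilon^{-\nu}h_t$. The smoothness constant is multiplied by $\varepsilon/r$. Thus, for smoothness $L$ and distance $R$, one replaces $\alpha_t$ by $L^\nu R^{\nu-1}\alpha_t$ and multiplies the error by $LR^2$.

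Put $A_t=\sum_{s\le t}\alpha_s$ and $B_t=1+A_t$, and define

$$M=\max_{0\le\lambda\le1}\frac{\lambda-\lambda^{p-1}}{1+\lambda^p},\qquad \gamma=\frac{p-1}{1+pM^2},\qquad \mu=\frac{p}{p-2}=\frac{1+\nu}{1-\nu}.\tag{2}$$

The constant $M\in(0,1)$ is known from work on the numerical index of real $L_p$ spaces [13].

### 3.1 Intuition and main theorems

Consider the flow $\dot\theta=-\phi(\nabla f(\theta))$, with $\theta^*=0$ and $\min f=0$. Convexity gives $\dot f\le-(f/\|\theta\|_p)^q$. A bounded trajectory therefore has error $O(\tau^{-(p-1)})$ at time $\tau$.

The trajectory need not be bounded. For its velocity $v$, convexity controls $\langle\psi(v),\theta\rangle$, whereas the change in distance is governed by $\langle\psi(\theta),v\rangle$. These expressions agree when $p=2$, and $M$ measures how far they can differ otherwise. The resulting drift lowers the exponent from $p-1$ to $\gamma$.

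A discrete run has a second source of error. Since $\phi$ has infinite slope at zero, a given learning rate is too large once the gradients are small enough. The iterates can then oscillate and climb. The following theorem shows that these two effects account for the whole worst-case error, up to logarithms.

**Theorem 1 (Nonincreasing schedules).** *Let $\nu\in(0,1)$, $\beta\in[0,1)$ and $\bar\alpha\ge\alpha_1\ge\dots\ge\alpha_T>0$. Define*

$$\Lambda_T=B_T^{-\gamma}\Big(1+\max_{1\le t\le T}B_t^{1+\gamma}\alpha_t^{\mu}\Big).$$

*Then*

$$c\,\Lambda_T\le W_T\le C\,\Lambda_T\,(1+\log T)^{\mu}.$$

For power schedules, the logarithm disappears except possibly at one exponent,

$$a_*=\frac{1+\gamma}{1+\gamma+\mu}.$$

**Theorem 2 (Power schedules).** *Let $\nu\in(0,1)$ and $\beta\in[0,1)$. Suppose that $\alpha_t$ is nonincreasing and lies between two positive multiples of $t^{-a}$, where $a\in[0,1)$ and $a\ne a_*$. Then*

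$$W_T\asymp T^{-\gamma(1-a)}+T^{1-(1+\mu)a}.$$

*The constants may also depend on $a$ and on the two multiples.*

Appendix A proves the upper bounds. The lower bounds follow from Section 4 and Appendix B.

### 3.2 Efficiency and consequences

**Corollary 1 (Best schedule).** *Let $\kappa=1/(1+2M^2)$. Taking the infimum over positive nonincreasing schedules bounded by $\bar\alpha$,*

$$c\,T^{-\kappa}\le\inf W_T\le C\,T^{-\kappa}(1+\log T)^\mu .$$

*Proof.* By (2), $\kappa=\gamma\mu/(1+\gamma+\mu)=\gamma(1-a_*)$. The upper bound is Theorem 1 with $\alpha_t=\bar\alpha t^{-a_*}$.

For the lower bound, put $K=B_T^\gamma\Lambda_T\ge1$. Summing $\alpha_tB_t^{(1+\gamma)/\mu}\le K^{1/\mu}$ and comparing with an integral gives $B_T^{1+\gamma+\mu}\le CKT^\mu$. Hence $\Lambda_T=KB_T^{-\gamma}\ge cT^{-\kappa}$. ∎

For rule (1), the constants have closed forms. With $u=\lambda+1/\lambda$, the square of the quotient in (2) is

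$$\frac{u-2}{(u+2)(u-1)^2}.$$

On $u\ge2$ it is largest at $u=1+\sqrt3$. Therefore

$$M^2=\frac{2\sqrt3-3}{9},\qquad\gamma=\sqrt3,\qquad\mu=3,\qquad a_*=\frac{1+\sqrt3}{4+\sqrt3},\qquad\kappa=\frac{3\sqrt3}{4+\sqrt3}.$$

**Table 2** Worst-case error of rule (1) with $\alpha_t=\alpha t^{-a}$, for fixed $\alpha$ and $\beta$.

| Decay exponent | $W_T$ |
|---|---|
| $0\le a\le1/4$ | $\Theta(T^{1-4a})$, which does not tend to zero |
| $1/4<a<a_*$ | $\Theta(T^{-(4a-1)})$ |
| $a=a_*\approx0.477$ | $T^{-\kappa}$ up to a factor $O(\log^3T)$, with $\kappa\approx0.907$ |
| $a_*<a<1$ | $\Theta(T^{-\sqrt3(1-a)})$ |
| $a=1/2$ | $\Theta(T^{-\sqrt3/2})$ |

The same exponents hold when the power is applied to singular values.

**Theorem 3 (Matrices).** *Theorems 1 and 2 and Corollary 1 remain true for real matrix parameters, with Schatten norms and $\phi(U\Sigma V^\top)=U\Sigma^\nu V^\top$. The worst case is then over all matrix sizes.*

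## 4 Hard instances

Each of the two terms in $\Lambda_T$ is attained by its own construction.

### 4.1 Small dimension: outward drift

In the first instance, the coordinates form two groups. One group moves toward the minimizer and lowers the loss, while the other moves away. Coordinates pass one at a time from the second group to the first.

**Theorem 4.** *Let $0<\alpha_t\le\bar\alpha$ and $\sum_t\alpha_t=\infty$. The schedule need not be monotone. There is a convex $1$-smooth function on $\ell_p$, with a minimizer $\theta^*$ and a starting point at distance $1$ from it, such that for all $t\ge0$,*

$$f(\theta_t)-\min f\ge cB_t^{-\gamma},\qquad\|\theta_t-\theta^*\|_p\ge cB_t^{\gamma M^2}.$$

*For each $T$, these bounds hold for all $t\le T$ on an instance of dimension at most $C(1+\log T)^3$.*

Take $p=3$ and $\alpha_t=\alpha/\sqrt t$. The finite-dimensional instance is also $1$-smooth in the Euclidean norm, and its squared Euclidean initial distance is at most $d^{1/3}=O(\log T)$. Gradient descent with step $1$ thus has error $O(\log T/T)$ on it. Each of the first $T$ iterates of (1) has error $\Omega(T^{-\sqrt3/2})$.

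### 4.2 Large dimension: climbing before drifting

The second instance makes the gradients oscillate for $n$ steps. The nonlinearity turns this oscillation into uphill motion. The run then follows the first instance from the height it has reached.

**Theorem 5.** *There is a constant $K_0\ge1$ such that, for every positive nonincreasing schedule bounded by $\bar\alpha$ and every $n\le T$ with $A_n\ge K_0$,*

$$W_T\ge c\,\alpha_n^\mu A_n\,(A_n/A_T)^\gamma .$$

If $A_n<K_0$, then $B_n^{1+\gamma}\alpha_n^\mu\le C$. Theorems 4 and 5 therefore give $W_T\ge c\Lambda_T$. This is the lower bound in both Theorem 1 and Theorem 2.

## 5 Discussion

The scope of the results is limited in four ways.

**Running maximum and stabilizing constant:** We analyze the one-vector rule with $\epsilon=0$. Algorithm 1 of [2], which keeps a running maximum, is not covered. A fixed $\epsilon>0$ in the denominator changes the rule for small momenta and is also not covered.

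**Schedules and noise:** The gradients are exact, $\beta$ is fixed, and the learning rates are predetermined. Only Theorem 4 allows nonmonotone schedules. Averaged iterates are not considered.

**Dimension:** The hard functions depend on the schedule, and their dimension grows with the horizon. A fixed finite-dimensional problem may converge faster.

**Logarithms:** The bounds in Theorem 1 and Corollary 1 differ by a polylogarithmic factor. We do not know whether it is necessary at $a=a_*$.

## 6 Conclusion and future work

For bounded nonincreasing schedules, we have determined the smooth convex worst-case error of absolute momentum up to logarithms. For noncritical power schedules with $a<1$, we have determined it up to constants. The exponents depend on the power through $p$ and $M$, and they do not depend on the fixed momentum parameter.

It remains open whether nonmonotone learning rates, or momentum parameters tending to one, can improve on the exponent $1/(1+2M^2)$.

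## 7 Appendix A: Proof of the upper bounds

Auxiliary symbols are local to each appendix.

**Lemma 1.** *For all vectors $u,v$ and all $0\le\rho\le1$,*

$$\langle\psi(u),v\rangle-\langle\psi(v),u\rangle\le M\big(\|u\|_p^p+\|v\|_p^p\big),\tag{3}$$

$$\|u+\rho v\|_p^p\le\|u\|_p^p+p\rho\langle\psi(u),v\rangle+C\rho^2\big(\|u\|_p^p+\|v\|_p^p\big).\tag{4}$$

*Proof.* Both inequalities are sums of scalar inequalities. For scalars with $|v|=\lambda|u|$ and $\lambda\le1$,

$$|\psi(u)v-\psi(v)u|=|u|^p(\lambda-\lambda^{p-1})\le M(|u|^p+|v|^p).$$

The case $|v|>|u|$ is symmetric. Inequality (4) follows from Taylor's formula and Young's inequality. ∎

Assume $\theta^*=0$ and $\min f=0$, so that $f(\theta_0)\le1/2$. Put $\alpha_0=\alpha_1$ and $\alpha_{T+1}=\alpha_T$. Define

$$v_t=-\phi(m_t),\qquad N_t=\|m_t\|_q^q=\|v_t\|_p^p,\qquad \eta_t=\tfrac12\alpha_t^2N_t^{2/p},$$

$$E_t=f(\theta_t)+\frac{\beta}{q(1-\beta)}\alpha_tN_t,\qquad Z_t=\big(E_{t-1}-\langle m_t,\theta_{t-1}\rangle\big)_+ .$$

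Here $E_t$ is an energy with a nonquadratic kinetic term, as in [14]. The quantity $Z_t$ measures how far the momentum fails to satisfy the convexity inequality for this energy.

**Lemma 2.** *We have $Z_1\le1/2$ and*

$$E_t\le E_{t-1}-\alpha_tN_t+\eta_t,\qquad Z_{t+1}\le\beta Z_t+\alpha_tN_t+\eta_t.$$

*Proof.* Write $g_t=m_t+\frac\beta{1-\beta}(m_t-m_{t-1})$. Convexity of $\|\cdot\|_q^q$ gives

$$\langle\phi(m_t),m_t-m_{t-1}\rangle\ge(N_t-N_{t-1})/q.$$

By smoothness,

$$f(\theta_t)\le f(\theta_{t-1})-\alpha_tN_t-\frac{\beta\alpha_t}{q(1-\beta)}(N_t-N_{t-1})+\eta_t .$$

Since $\alpha_t\le\alpha_{t-1}$, the first recursion follows.

Next, $\langle g_{t+1},\theta_t\rangle\ge f(\theta_t)$ implies

$$\langle m_{t+1},\theta_t\rangle\ge\beta\langle m_t,\theta_{t-1}\rangle-\beta\alpha_tN_t+(1-\beta)E_t-\tfrac\beta q\alpha_tN_t .$$

Subtracting this from $E_t$ and using the first recursion gives

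$$E_t-\langle m_{t+1},\theta_t\rangle\le\beta Z_t+\beta\eta_t+\tfrac\beta q\alpha_tN_t.$$

This proves the second recursion. Finally, $\langle m_1,\theta_0\rangle\ge0$ gives $Z_1\le E_0\le1/2$. ∎

**Lemma 3.** *There is a constant $\epsilon_0>0$ such that, for any $\epsilon_1,\dots,\epsilon_T\in(0,\epsilon_0]$,*

$$W_T\le CB_T^{-\gamma}\Big(\Pi_0+\sum_{t=1}^T\Pi_t\,\epsilon_t^{1-\mu}\,\frac{Y_t}{t}\Big),$$

*where $Y_t=B_t^{1+\gamma}\alpha_t^\mu$ and $\Pi_t=\exp\big(C\sum_{t<s\le T}\epsilon_s/s\big)$.*

*Proof.* Let $S_t=\max(1,\bar\alpha/\epsilon_0)+A_t$ and $\rho_t=\alpha_t/S_{t-1}$. We choose $\epsilon_0\le1$ below. Until then, the constants do not depend on it. The sequence $\rho_t$ is nonincreasing, and $\rho_t\le\min(\epsilon_0,1/t)$.

Set

$$u_t=\theta_{t-1}/S_{t-1},\qquad U_t=\|u_t\|_p^p,\qquad D_t=\|\theta_t\|_p^p/S_t^{p-1}.$$

Then $\alpha_tU_t=\rho_tD_{t-1}$ and $D_t=S_{t-1}(1+\rho_t)^{1-p}\|u_t+\rho_tv_t\|_p^p$. By (4),

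$$D_t\le D_{t-1}+\alpha_t\big[p\langle\psi(u_t),v_t\rangle-(p-1)U_t+C\rho_t(U_t+N_t)\big].\tag{5}$$

Let $b=\gamma M$ and $k=b^{p-1}/(pM)$. The definition of $\gamma$ gives $k(p-1-\gamma)=b^p$. Applying (3) to $(bu_t,v_t)$ shows that

$$J_t:=N_t+b^pU_t+\gamma\langle\psi(v_t),u_t\rangle-kp\langle\psi(u_t),v_t\rangle\ge0.$$

Young's inequality also gives $J_t\ge N_t/2-CU_t$. Together, these two bounds imply

$$\zeta N_t\le J_t+C\zeta U_t\qquad(0\le\zeta\le1/2).\tag{6}$$

Let $\Phi_t=E_t+kD_t$. Since $\psi(v_t)=-m_t$, we have $\alpha_t\langle\psi(v_t),u_t\rangle\le-\rho_t(E_{t-1}-Z_t)$. Lemma 2 and (5) now give

$$\Phi_t\le(1-\gamma\rho_t)\Phi_{t-1}+\gamma\rho_tZ_t-\alpha_tJ_t+\eta_t+C\rho_t\alpha_t(U_t+N_t).$$

To absorb $Z_t$, put $K=2\gamma/(1-\beta)$ and $V_t=\Phi_t+K\rho_{t+1}Z_{t+1}$. If $\gamma\epsilon_0\le(1-\beta)/2$, then $K\beta+\gamma\le K(1-\gamma\rho_t)$. Hence Lemma 2 yields

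$$V_t\le(1-\gamma\rho_t)V_{t-1}-\alpha_tJ_t+C\eta_t+C\rho_t\alpha_t(U_t+N_t).$$

Separating the cases $N_t\ge(\alpha_t/\epsilon_t)^\mu$ and $N_t<(\alpha_t/\epsilon_t)^\mu$ gives

$$\eta_t\le\epsilon_t\alpha_tN_t+\epsilon_t^{1-\mu}\alpha_t^{1+\mu}.$$

Fix $\epsilon_0$ small enough that (6) applies with $\zeta=C(\epsilon_t+\rho_t)$. Using $\alpha_tU_t\le\rho_tV_{t-1}/k$, we obtain

$$V_t\le\big(1-\gamma\rho_t+C(\epsilon_t+\rho_t)\rho_t\big)V_{t-1}+C\epsilon_t^{1-\mu}\alpha_t^{1+\mu}.$$

Multiply by $S_t^\gamma\le e^{\gamma\rho_t}S_{t-1}^\gamma$ and iterate. The claim follows from $f(\theta_T)\le V_T$, $V_0\le C$, $S_t\asymp B_t$, $\rho_t\le1/t$ and $\alpha_t\le B_t/t$. ∎

**Upper bound in Theorem 1.** Take $\epsilon_t=\epsilon_0/(1+\log T)$. Then $\Pi_t\le C$, and the sum in Lemma 3 is at most $C(1+\log T)^\mu\max_tY_t$. ∎

**Upper bound in Theorem 2.** Here $B_t\asymp t^{1-a}$ and $Y_t\asymp t^z$, where $z=(1+\gamma)(1-a)-\mu a\ne0$.

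If $z<0$, take $\epsilon_t=\epsilon_0t^{z/\mu}$. The parenthesis in Lemma 3 is then bounded.

If $z>0$, take a constant $\epsilon_t$ small enough that $\Pi_t\le C((T+1)/(t+1))^{z/2}$. The parenthesis is then $O(T^z)$, and $z-\gamma(1-a)=1-(1+\mu)a$. ∎

## 8 Appendix B: Proof of the lower bounds and the matrix case

As in performance estimation [15], we first prescribe a run and then construct a function that produces it.

### 8.1 An extremal polygon

Let $\lambda\in(0,1)$ attain the maximum in (2). Then $M<\lambda$, and the first-order condition gives

$$pM=(p-1)\lambda-\lambda^{p-1}.\tag{7}$$

Let $\delta_k=\delta k^{-2/3}$, where $\delta>0$ is a sufficiently small constant depending on $p$. Let $\sigma\in(0,1]$ be a parameter. All estimates in this subsection are uniform in $\sigma$. Starting from $r_1=H_1=1$, define

$$\rho_k^p=\frac{(1+\lambda\delta_k)^p+(\lambda-\delta_k)^p}{1+\lambda^p},\qquad r_{k+1}=\rho_kr_k,$$

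$$H_{k+1}=\big(1-\delta_k/M-\sigma\delta_k^2\big)H_k,\qquad G_k=H_k/r_k .$$

We have $1\le\rho_k=1+M\delta_k+O(\delta_k^2)$. The products $\prod_{j<k}\rho_j/(1+\lambda\delta_j)$ therefore decrease to zero. Hence there is a nonnegative unit vector $y_1\in\ell_p$ with

$$\sum_{i>k}y_{1,i}^p=\frac1{1+\lambda^p}\prod_{j<k}\Big(\frac{\rho_j}{1+\lambda\delta_j}\Big)^p\qquad(k\ge1).$$

Split $y_k=Q_k+P_k$, where $Q_k$ consists of the first $k$ coordinates, and set

$$v_k=\lambda P_k-Q_k/\lambda,\qquad y_{k+1}=y_k+\delta_kv_k,\qquad g^{(k)}=-G_k\psi(v_k/r_k).$$

Neither $y_1$ nor $g^{(1)}$ depends on $\sigma$. By induction,

$$\|P_k\|_p^p=\frac{r_k^p}{1+\lambda^p},\qquad\|Q_k\|_p=\lambda\|P_k\|_p,\qquad\|y_k\|_p=\|v_k\|_p=r_k.$$

Consequently $\|g^{(k)}\|_q=G_k$ and

$$\langle g^{(k)},v_k\rangle=-H_k,\qquad\langle g^{(k)},y_k\rangle=MH_k,\qquad\langle g^{(k)},P_k\rangle=-\frac{\lambda^{p-1}H_k}{1+\lambda^p}.\tag{8}$$

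Let $y(\tau)$ traverse the edge $[y_k,y_{k+1}]$ with velocity $-\phi(g^{(k)})=G_k^\nu v_k/r_k$. It reaches $y_k$ at time $\tau_k$, where $\tau_1=0$ and $\tau_{k+1}-\tau_k=\delta_kr_kG_k^{-\nu}$.

Put $\Sigma_k=\sum_{j<k}\delta_j=3\delta k^{1/3}+O(1)$. Since $\sum_k\delta_k^2<\infty$,

$$r_k\asymp e^{M\Sigma_k},\qquad H_k\asymp e^{-\Sigma_k/M},\qquad1+\tau_k\asymp e^{(qM+\nu/M)\Sigma_k}.$$

The identity $qM+\nu/M=1/(\gamma M)$ gives

$$H_k\asymp(1+\tau_k)^{-\gamma},\qquad r_k\asymp(1+\tau_k)^{\gamma M^2}.\tag{9}$$

Let $\Gamma_k=\sum_{j\ge k}G_j$. Because $r_k$ grows faster than every power of $k$,

$$\Gamma_k\asymp k^{2/3}G_k\le C\delta_k^3H_k,\qquad\tau_{k+1}-\tau_k\ge ck.\tag{10}$$

Finally, define

$$w_k=g^{(k+1)}-g^{(k)},\qquad\sigma_k=\sigma M\delta_k^2H_k,\qquad l_k(x)=\langle g^{(k)},x\rangle-\sum_{j\ge k}\sigma_j.$$

By (8), $\langle w_k,y_{k+1}\rangle=-\sigma_k$. Thus $l_{k+1}-l_k=\langle w_k,\cdot\rangle+\sigma_k$ vanishes at $y_{k+1}$. The next lemma shows that $l_k$ is the largest of these affine functions on the $k$-th edge.

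**Lemma 4.**

1. *$\langle w_k,v_{k+1}\rangle\ge c\delta_kH_k$.*
2. *If $i\notin\{j-1,j\}$, then $l_j(y_j)-l_i(y_j)\ge c\sigma\Gamma_{\min(i,j)}$.*
3. *If $i\ge2$, then $\langle g^{(1)}-g^{(i)},y_1\rangle\ge c$.*

*Proof.* On the coordinates beyond $k+1$, the vector $g^{(k)}$ is nonpositive and $g^{(k+1)}=\chi_kg^{(k)}$. By (7),

$$\chi_k=\frac{G_{k+1}}{G_k}\Big(\frac{1+\lambda\delta_k}{\rho_k}\Big)^{p-1}=1-\Big(\frac1M-\lambda^{p-1}\Big)\delta_k+O(\delta_k^2)\le1-c\delta_k.$$

Hence $\langle w_k,P_j\rangle\ge0$ for $j\ge k+1$, and (8) gives $\langle w_k,P_{k+1}\rangle\ge c\delta_kH_k$. Part 1 now follows from $\langle w_k,y_{k+1}\rangle\le0$ and the identity

$$v_j=(\lambda+1/\lambda)P_j-y_j/\lambda.$$

The same identity gives $\langle w_k,y_{j+1}\rangle\ge(1-\delta_j/\lambda)\langle w_k,y_j\rangle$ for $j\ge k+1$. Starting from $-\sigma_k$, we obtain

$$(l_{k+1}-l_k)(y_j)\ge\delta_{k+1}\sigma_k\qquad(j\ge k+2).$$

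If $i\le j-2$, summing over $k=i,\dots,j-1$ gives $l_j(y_j)-l_i(y_j)\ge\delta_{i+1}\sigma_i$.

If $i>j$, then

$$l_j(y_j)-l_i(y_i)=\sum_{k=j}^{i-1}\delta_kr_kG_k,\qquad l_i(y_j)-l_i(y_i)\le G_i\sum_{k=j}^{i-1}\delta_kr_k.\tag{11}$$

Since $G_{k+1}\le(1-\delta_k)G_k$, subtracting gives $l_j(y_j)-l_i(y_j)\ge\delta_j^2H_j$.

In both cases, (10) gives part 2. The last estimate with $j=1$ gives part 3. ∎

### 8.2 A smooth function that follows the polygon

We allow a random initial momentum, because Section 8.4 needs it. Neither this extension nor the expectation below plays a role when $m_0=0$.

**Lemma 5.** *Fix $C_0$. There are constants $\omega_0,c,C,C_1>0$, depending only on $\nu,\beta,C_0$, with the following property. Let $0<h_t\le\omega\le\omega_0$, and suppose that $\hat A_t=\sum_{s\le t}h_s\to\infty$. Let $m_0$ be a random vector with finitely many values and $\|m_0\|_q\le C_0$.*

*Then there is a convex $(C/\omega)$-smooth function $F$ on $\ell_p$, minimized at $0$, for which the recursion*

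$$x_0=y_1,\qquad m_t=\beta m_{t-1}+(1-\beta)\nabla F(x_{t-1}),\qquad x_t=x_{t-1}-h_t\,\mathbb E\phi(m_t)$$

*satisfies*

$$F(x_t)-F(0)\ge c(1+\hat A_t)^{-\gamma},\qquad\|x_t\|_p\ge c(1+\hat A_t)^{\gamma M^2}.$$

*Moreover, $\nabla F(uy_1)=g^{(1)}$ for all $u\ge C_1\omega$.*

*Proof.* Use the polygon with $\sigma=\omega/\omega_0$. The constants $c,C$ below do not depend on $\omega$ or $\omega_0$, and we take $\omega_0$ sufficiently small.

*Step 1: a prescribed run.* Define

$$s_k(\tau)=\min\{1,(\tau-\tau_{k+1})_+/\omega\},\qquad g(\tau)=g^{(1)}+\sum_ks_k(\tau)w_k.$$

We call $[\tau_{k+1},\tau_{k+1}+\omega]$ the $k$-th ramp. Run the recursion with $g(\hat A_{t-1})$ in place of $\nabla F(x_{t-1})$. Interpolate linearly, so that $x(\hat A_t)=x_t$. On $[\hat A_{t-1},\hat A_t)$, put $m(\tau)=m_t$. Then $\dot x=-\mathbb E\phi(m(\tau))$ and

$$m(\tau)=g^{(1)}+\beta^t(m_0-g^{(1)})+\sum_k\bar s_k(\tau)w_k,\tag{12}$$

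where $\bar s_k(\tau)=(1-\beta)\sum_{i\le t}\beta^{t-i}s_k(\hat A_{i-1})\in[0,1]$.

Every step has length at most $\omega$. Hence $\beta^t\le e^{-c\tau/\omega}$. Also, $\bar s_k=0$ up to time $\tau_{k+1}$, and $1-\bar s_k\le Ce^{-c(\tau-\tau_{k+1})/\omega}$ afterwards. For $\tau\in[\tau_j,\tau_{j+1})$, it follows that

$$\|m(\tau)-g^{(j)}\|_q\le C\sum_{i\le j}G_ie^{-c(\tau-\tau_i)/\omega}.$$

We have $\|\phi(m)-\phi(m')\|_p\le2\|m-m'\|_q^\nu$. Using subadditivity of the $\nu$-th power and integrating,

$$\|x(\tau)-y(\tau)\|_p\le C\omega\sum_iG_i^\nu\le C\omega\qquad(\tau\ge0).\tag{13}$$

*Step 2: monotonicity near a vertex.* Let $\bar\tau_k=(\tau_k+\tau_{k+1})/2$ and $I_k=[\bar\tau_k,\bar\tau_{k+1}]$. By (10), $I_k$ contains the $k$-th ramp. On $I_k$, (10) and (12) show that $m(\tau)$ is within $Ce^{-ck/\omega}$ of $g^{(k)}+\bar s_kw_k$. Monotonicity of $\phi$ and Lemma 4(1) give

$$-\langle w_k,\phi(g^{(k)}+\bar s_kw_k)\rangle\ge-\langle w_k,\phi(g^{(k+1)})\rangle\ge c\delta_kG_k^q .$$

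The right side is at least $ce^{-Ck^{1/3}}$, so it dominates the remainder when $\omega_0$ is small. Thus $z_k(\tau)=\langle w_k,x(\tau)\rangle$ satisfies

$$\dot z_k\ge c\delta_kG_k^q\quad\text{almost everywhere on }I_k.\tag{14}$$

*Step 3: the function.* For $0\le s\le1$, let

$$\Psi_k(s)=\int_0^sz_k(\tau_{k+1}+u\omega)\,du.$$

By (14), $\Psi_k$ is strongly convex with modulus $\pi_k=c\omega\delta_kG_k^q$. The polygon has speed at most $1$, so (13) gives

$$|\Psi_k'(s)+\sigma_k|\le C\omega G_k.\tag{15}$$

Let $\mathcal S=\{s:1\ge s_1\ge s_2\ge\dots\ge0\}$, which is compact in the product topology. Define

$$F(x)=\max_{s\in\mathcal S}\Big\{\langle g^{(1)},x\rangle+\sum_k\big(s_k\langle w_k,x\rangle-\Psi_k(s_k)\big)\Big\}.\tag{16}$$

The series converges uniformly in $s$, so the maximum is attained. The function $F$ is convex, and a maximizer $s$ gives the subgradient $g=g^{(1)}+\sum_ks_kw_k$.

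For two points $x,x'$, strong concavity and the Cauchy–Schwarz inequality give

$$\sum_k\pi_k(s_k-s_k')^2\le\langle g-g',x-x'\rangle,$$

$$\|g-g'\|_q^2\le\Big(\sum_k\frac{\|w_k\|_q^2}{\pi_k}\Big)\sum_k\pi_k(s_k-s_k')^2.$$

Hence $F$ is differentiable, with smoothness constant at most

$$\frac C\omega\sum_k\frac{G_k^{2-q}}{\delta_k}\le\frac C\omega.$$

Let $e^{(i)}\in\mathcal S$ consist of $i-1$ ones followed by zeros. The closed convex hull of these points is $\mathcal S$. By concavity, $s$ maximizes (16) at $x$ if

$$R_i:=\sum_j\big(e_j^{(i)}-s_j\big)\big(\langle w_j,x\rangle-\Psi_j'(s_j)\big)\le0\qquad\text{for all }i\ge1.\tag{17}$$

*Step 4: the prescribed run is a run on $F$.* We verify (17) for $x=x(\tau)$ and $s=s(\tau)$. First let $\tau\in I_k$, so that $s=(1-s_k)e^{(k)}+s_ke^{(k+1)}$.

For $i\in\{k,k+1\}$, only the term $j=k$ remains. By (14), its second factor is nonpositive before the ramp, zero on it, and nonnegative after it. Since $s_k=0$ before the ramp and $s_k=1$ after it, $R_i\le0$.

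For other $i$, only indices $j\ge\min(i,k)$ contribute. Let $k'\in\{k,k+1\}$ be the index of the edge containing $y(\tau)$. Estimates (13) and (15) give

$$R_i\le l_i(y(\tau))-l_{k'}(y(\tau))+C\omega\Gamma_{\min(i,k)}.$$

Here we also used that $|(l_{k+1}-l_k)(y(\tau))|\le C\omega G_k$ on the ramp.

By Lemma 4(2), the affine function $l_{k'}-l_i$ is nonnegative at both ends of this edge. At $y_{k+1}$ it is at least $c\sigma\Gamma_{\min(i,k)}$. The point $y(\tau)$ lies in the half of the edge next to $y_{k+1}$. Therefore

$$R_i\le(C\omega-c\sigma)\Gamma_{\min(i,k)}\le0,$$

because $\omega=\omega_0\sigma$. For $\tau\le\bar\tau_1$, we have $s=e^{(1)}$, and the same argument applies with the vertex $y_1$. Thus $\nabla F(x(\tau))=g(\tau)$ for all $\tau$.

*Step 5: the remaining claims.* At $x=0$, take $s=(1,1,\dots)$. By (15) and $\sigma_j\ge c\sigma G_j$, we have $R_i=\sum_{j\ge i}\Psi_j'(1)\le0$. Hence $\nabla F(0)=g^{(1)}+\sum_jw_j=0$, and $0$ is a minimizer.

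At $x=uy_1$ with $u\ge0$, take $s=0$. Lemma 4(3) and (15) give $R_i\le-cu+C\sigma$ for $i\ge2$. So $\nabla F(uy_1)=g^{(1)}$ for $u\ge C_1\omega$, where $C_1$ is a sufficiently large multiple of $1/\omega_0$.

Finally, let $\tau\in[\tau_k,\tau_{k+1}]$. Testing (16) with $e^{(k)}$, and using (13) and (15), gives

$$F(x(\tau))-F(0)\ge l_k(y(\tau))-C\omega\Gamma_k\ge l_{k+1}(y_{k+1})-C\omega\Gamma_k.$$

Letting $i\to\infty$ in (11) shows that $l_{k+1}(y_{k+1})=\sum_{j>k}\delta_jH_j\ge cH_k$. By (10), the error is therefore at least $cH_k$. Also,

$$\|x(\tau)\|_p\ge(1-\delta_k)r_k-C\omega\ge cr_k.$$

The estimates (9) complete the proof. ∎

### 8.3 Proof of Theorem 4

Apply Lemma 5 with $m_0=0$, $\omega=\omega_0$ and $h_t=\varepsilon^\nu\alpha_t$. For a sufficiently small constant $\varepsilon$, we have $h_t\le\omega_0$, and $f=\varepsilon F$ is $1$-smooth. The scaling rule gives both bounds on $\ell_p$.

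For a finite horizon, take $N\le C(1+\log T)^3$ with $\tau_N\ge\hat A_T$. Beyond coordinate $N$, all gradients and momenta up to time $T$ are multiples of $\psi(P_N)$. The iterates therefore lie in the span of the first $N$ unit vectors and $u=P_N/\|P_N\|_p$.

This span is isometric to $\ell_p^{N+1}$ and contains the minimizer. For scalar $b$, we have $\langle b\psi(u),u\rangle=b$ and $\phi(b\psi(u))=\phi(b)u$. Restricting $f$ to the span thus leaves the run unchanged. ∎

### 8.4 Proof of Theorem 5

Extend the schedule by $\alpha_t=\alpha_T$ for $t>T$.

*The oscillation.* Let $X_1,\dots,X_{2n+1}$ be independent fair bits on a finite uniform probability space $\Omega$. For $1\le t\le n$, define

$$\xi_t=\begin{cases}\mathbf 1\{X_{2t}=1,\ X_{2t+1}=0\}-\frac14,&\beta>0,\\[2pt] \mathbf 1\{X_t=1,\ X_{t+1}=0\}-\frac14,&\beta=0.\end{cases}$$

These variables have mean $0$ and variance $3/16$. They are uncorrelated, except that $\mathbb E\xi_t\xi_{t+1}=-1/16$ when $\beta=0$.

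The continuous function $D\mapsto\mathbb E\phi(g_1^{(1)}+D\xi_t)$ is positive at $D=0$. As $D\to\infty$, it is asymptotic to $(D/4)^\nu(3^\nu-3)/4$, which tends to $-\infty$. Choose $D>0$ at which it equals $-\lambda y_{1,1}$. Since $\xi_t$ takes only two values,

$$\phi(g_1^{(1)}+D\xi_t)=-\lambda y_{1,1}+D'\xi_t\tag{18}$$

for some $D'>0$. Both $D$ and $D'$ depend only on $\nu$. We use Lemma 5 with $C_0=1+D$.

Replace the first coordinate of $\ell_p$ by a block $L_p(\Omega)$. A point is now $x=(z,x')$, with $z\in L_p(\Omega)$. The averaging map $x\mapsto\bar x=(\mathbb Ez,x')$ is a contraction into $\ell_p$.

Multiplying points by $|\Omega|^{-1/p}$ and gradients by $|\Omega|^{-1/q}$ identifies this block with $\ell_p^{|\Omega|}$. The identification preserves Algorithm 1, because $\nu/q=1/p$.

*The prescribed run.* Put $b_t=1-\beta^t$ for $t\ge1$, and $b_0=0$. Let $h_t=\vartheta\alpha_t$ and $\omega=h_n$, where $\vartheta$ is determined by

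$$C_1h_n+\lambda\sum_{t\le n}b_t^\nu h_t=1.$$

Then $\vartheta\asymp1/A_n$, and $\omega\le\omega_0$ if $K_0$ is large enough.

Start at $x_0=C_1\omega y_1$, with a constant first block. For $t\le n$, prescribe

$$m_t=b_t\big(g^{(1)}+(D\xi_t,0)\big).$$

This requires the gradient $g_t=g^{(1)}+(\zeta_t,0)$, where, with $\xi_0=0$,

$$\zeta_t=\frac{D}{1-\beta}\big(b_t\xi_t-\beta b_{t-1}\xi_{t-1}\big).$$

By (18) and the definition of $v_1$, we have $\bar x_t=\bar x_{t-1}+\lambda b_t^\nu h_ty_1$. The average thus moves along the ray from $C_1\omega y_1$ to $\bar x_n=y_1$.

Let $F$ be given by Lemma 5 for the initial momentum $m_n$ and the steps $h_{n+1},h_{n+2},\dots$. Its gradient along the part of the ray just traversed is $g^{(1)}$. For $t>n$, prescribe $g_t=\nabla F(\bar x_{t-1})$. The averages then follow the recursion of Lemma 5, so

$$F(\bar x_T)-F(0)\ge c\big(1+\vartheta(A_T-A_n)\big)^{-\gamma}\ge c(A_n/A_T)^\gamma.\tag{19}$$

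*A function producing the run.* It remains to supply the terms $\zeta_t$. Let $\tilde z_t=z_t-\mathbb Ez_t$. By (18),

$$\tilde z_t=-D'\sum_{s\le t}b_s^\nu h_s\xi_s\qquad(t\le n).$$

For $t>n$, the first block of $m_t$ is a nondecreasing function of $\xi_n$. Hence $\tilde z_t=\tilde z_n-u_t\xi_n$ with $u_t\ge0$, and $u_t=0$ if $\beta=0$.

We claim that, for some $\eta\asymp\omega$,

$$\mathbb E\big[\zeta_t(z_s-z_{t-1})\big]\le-2\eta\qquad(1\le t\le n,\ s\ge0,\ s\ne t-1).\tag{20}$$

Indeed, the covariances of the $\xi_t$ give the following upper bounds for the left side, after division by $DD'/16$.

| | $s\ge t$ | $s\le t-2$ |
|---|---|---|
| $\beta>0$ | $-3b_t^qh_t/(1-\beta)$ | $-3\beta b_{t-1}^qh_{t-1}/(1-\beta)$ |
| $\beta=0$ | $-3h_t+h_{t+1}$ | $-h_{t-1}$ |

Each entry is at most $-c\omega$, because the schedule is nonincreasing. This proves (20).

Define

$$U(z)=\frac1{2\eta}\sum_{t=1}^n\Big(\mathbb E[\zeta_t(z-z_{t-1})]+\eta\Big)_+^2,\qquad\tilde F(x)=F(\bar x)+U(z).$$

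By (20), $\nabla U(z_{t-1})=\zeta_t$ for $t\le n$, and $\nabla U(z_s)=0$ for $s\ge n$. The prescribed run is therefore the run of Algorithm 1 on the convex function $\tilde F$.

The Gram matrix of the $\zeta_t$ is tridiagonal with bounded entries. Hence

$$\sum_t(\mathbb E\zeta_tz)^2\le C\|z\|_{L_2}^2\le C\|z\|_{L_p}^2.$$

It follows that $\tilde F$ is $(C/\omega)$-smooth.

*A nearby minimizer.* By (20), there is $\chi\in(0,1/2]$ such that $z^*=\chi\tilde z_1$ satisfies $\mathbb E\zeta_1z^*=-\eta$. Since $\zeta_1=D\xi_1$ and $z^*$ is a multiple of $\xi_1$, we have $\|z^*\|_{L_p}\le C\omega$.

Up to an additive constant, $z^*=(1-\chi)z_0+\chi z_1$. For $t\ge2$, the affine function $z\mapsto\mathbb E[\zeta_t(z-z_{t-1})]$ is at most $-2\eta$ at $z_0$ and at most $0$ at $z_1$. It is therefore at most $-\eta$ at $z^*$.

Thus $U(z^*)=0$. The point $x^*=(z^*,0)$ also has average $0$, so it minimizes $\tilde F$. Moreover, $\|x_0-x^*\|_p\le C\omega$.

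*Scaling.* Apply the scaling rule with $r=\varepsilon^\nu/\vartheta$. The learning rates become $\alpha_t$. Since $r\omega=\varepsilon^\nu\alpha_n$, the smoothness constant is at most $C\varepsilon^{1-\nu}/\alpha_n$, and the initial distance is at most $C\varepsilon^\nu\alpha_n$.

Both are at most $1$ for $\varepsilon=c\,\alpha_n^{1/(1-\nu)}$ with $c$ sufficiently small. The error (19) is multiplied by $\varepsilon r\asymp\alpha_n^\mu A_n$. Restricting the tail coordinates as in Section 8.3 makes the instance finite-dimensional. ∎

### 8.5 Proof of Theorem 3

For the lower bounds, use $X\mapsto f(\operatorname{diag}X)$ and start at a diagonal matrix. Taking the diagonal is a contraction from the Schatten $p$-norm to $\ell_p$, so smoothness is preserved. All gradients are diagonal, and the run coincides with the vector run.

For the upper bounds, $q\phi$ is still the gradient of $\|\cdot\|_q^q$, and Hölder's inequality still holds. Appendix A therefore applies once Lemma 1 is proved for matrices.

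Take singular value decompositions $X=\sum_ix_ia_ib_i^\top$ and $V=\sum_jv_jc_jd_j^\top$, and put $\pi_{ij}=\langle a_i,c_j\rangle\langle b_i,d_j\rangle$. By the Cauchy–Schwarz inequality, every row and column sum of $(|\pi_{ij}|)$ is at most $1$. The scalar inequality from Lemma 1 gives

$$\langle\psi(X),V\rangle-\langle\psi(V),X\rangle=\sum_{i,j}\pi_{ij}\big(x_i^{p-1}v_j-v_j^{p-1}x_i\big)\le M\big(\|X\|_p^p+\|V\|_p^p\big).$$

This is (3).

For (4), we use the inequality of Ball, Carlen and Lieb [16]: for Schatten norms with $p\ge2$,

$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2.$$

For $X\ne0$, bound $\|X-Y\|_p^2$ below by its tangent at $X$. This gives

$$\|X+Y\|_p^2\le\|X\|_p^2+2\|X\|_p^{2-p}\langle\psi(X),Y\rangle+2(p-1)\|Y\|_p^2.$$

When $\|Y\|_p\le\|X\|_p$, raising this to the power $p/2$ yields

$$\|X+Y\|_p^p\le\|X\|_p^p+p\langle\psi(X),Y\rangle+C\big(\|X\|_p^{p-2}\|Y\|_p^2+\|Y\|_p^p\big).$$

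In the remaining cases, the same bound follows from the triangle and Hölder inequalities. Setting $Y=\rho V$ and applying Young's inequality gives (4). ∎
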